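# Self-Consistent Minimax Rates for Cluster-Structured Transfer Learning with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary data sets often come in clusters, yet the standard error bounds for sparse transfer learning involve only the distance from each source to the target. We determine what the distances among the sources contribute. We study sparse linear regression, and sparse logistic regression with known intercepts and signal strengths, under standard Gaussian covariates. The facilities have arbitrary sample sizes, and their coefficient vectors obey an arbitrary given matrix of pairwise $\ell_1$ bounds. Up to polylogarithmic factors in the risk and in the sample sizes, the minimax risks of all facilities form the unique solution of an explicit fixed-point equation. In this equation, each source's sample size is discounted by that source's own risk. One polynomial-time estimator and one prior establish the result for all facilities at once. If every facility has at least a polylogarithmic effective sample size, the estimator needs only each facility's ranking of the others by distance. Distances among sources do not affect the rate when each facility has a weak signal or can fit its own model. Otherwise they can change the target's risk by a polynomial factor.

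## 1 Introduction

A hospital with few observed outcomes can borrow information from other hospitals. Those hospitals are often small too, and they differ from one another as well as from the target. A theory of transfer learning should say how much each of them is worth, and whether a tight cluster of sources is worth more than the same sources scattered.

Existing theory mostly describes a source by its size and its distance to the target. Li, Cai and Li (2022) and Tian and Feng (2023) treat an informative set of a single $\ell_1$ radius, in linear and generalized linear models (GLMs) respectively. He et al. (2024) weight sources with different radii. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases, and Meng and Li (2026) give limits for inference in terms of ordered discrepancies. Relations among the sources appear in multi-task learning. Duan and Wang (2023) treat clustered tasks, and Richards, Negahban and Rebeschini (2021) give sufficient sample sizes for sparse differences along a tree. Li and Li (2026) obtain minimax rates for the total error when few coefficients depart from shared values, under lower bounds on each task's sample size.

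Our starting point is the work of Yin et al. (2026), motivated by suicide-risk prediction in 27 hospitals. They describe heterogeneity by the full matrix of $\ell_1$ distances between facilities. Their estimator, Trans-GLMC, fuses all informative sources, refines within the target's cluster, and debiases on the target. Its error bound nevertheless depends on only two entries of that matrix, both in the target's row, and no lower bound is given. They name simultaneous estimation of all facilities and a federated implementation as open directions.

We find the minimax rate for every distance matrix, in linear and logistic regression with standard Gaussian covariates. In the logistic model the intercepts and signal strengths are known, but outcomes may be rare and signals strong. For $s$-sparse coefficients normalized to the unit ball, the risks $R_k$ solve

$$
R_k=1\wedge\sum_{t=1}^{s}\ \min_{r\ge0}\Bigg\{\frac rt+\Bigg(\sum_{l:\,d_{kl}\le r}\frac{n_l}{V_l(R_l)}\Bigg)^{-1/2}\Bigg\}^2 ,
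$$

up to polylogarithmic factors in the risks and sample sizes. In the linear model $V_l(R)=\sigma_l^2+R$. The part of a source's coefficient that cannot be learned thus acts as extra noise in its data. How much can be learned depends on that source's neighbors, whose value depends in turn on theirs.

The equation resembles the effective-interference equation of Tse and Hanly (1999) and the state evolution of Donoho, Maleki and Montanari (2009). Those describe particular procedures in proportional asymptotics. Ours bounds all estimators in finite samples. The main difficulty is the lower bound, because the extra noise is generated by the very parameters being estimated, and it is shared across facilities. We construct a prior whose components mask one another, and prove this with a van Trees inequality.

Section 2 gives an example. Section 3 defines the model, the equation and the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplement.

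## 2 Motivating Example: Scattered and Clustered Sources

Fix a large integer $n$, and take $p=n^8$, $s=n^6$ and noise level $\sigma=n^{-3/2}$. The target has $n_0=n^5$ observations. There are $n^6$ sources with $n$ observations each, all within $\ell_1$ distance $1$ of the target.

The sources form known clusters of $M$ observations each, where $n\le M\le n^3$. Sources in one cluster share a coefficient vector, and different clusters are within distance $1$. Changing $M$ changes no sample size and no distance to the target.

In the linear model, the familiar transfer rate $s\sigma^2/n^7+\sigma/\sqrt{n_0}$ is of order $n^{-4}$ for every $M$. Corollary 4.4 shows that the minimax risk is $1/(nM)$, up to logarithms. Relative to the noise variance, this runs from $n$ for scattered sources to $1/n$ for the largest clusters.

The heuristic reason is that a cluster can spread its offset over somewhat more than $M$ coordinates. Its own data cannot resolve that offset, which then acts as noise of variance about $1/M$.

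## 3 Self-Consistent Transfer Learning for GLMs

### 3.1 Notation and problem setup

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis. The letters $c,C$ denote positive universal constants.

Facility $k\in\{0,\dots,K\}$ has $n_k\ge0$ observations, and $N=\sum_kn_k\ge1$. All observations are independent, and $k_i$ denotes the facility of observation $i$. We consider two models:

$$
\begin{aligned}
&\text{linear:} && y\mid x\sim N(x^\top\beta^{(k)},\sigma_k^2), && \|\beta^{(k)}\|\le1;\\
&\text{logistic:} && \mathbb P(y=1\mid x)=\psi'\big((x^\top\beta^{(k)}-\tau_k)/\sigma_k\big), && \|\beta^{(k)}\|=1,
\end{aligned}
\tag{1}
$$

where $\psi(z)=\log(1+e^z)$. The norm constraint fixes the units, so a strong signal corresponds to a small $\sigma_k$.

Write $\mathbb E(y\mid x)=\mu_k(x^\top\beta^{(k)})$, and let $q_k=\mathbb E\mu_k'(Z)$ for $Z\sim N(0,1)$. Then $q_k=1$ in the linear model and $q_k\le1$ in the logistic model. Define a variance function and an effective sample size by

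$$
\begin{aligned}
&\text{linear:} && V_k(R)=\sigma_k^2+R, && m_k=n_k;\\
&\text{logistic:} && V_k(R)=(\sigma_k+\sqrt R)/q_k, && m_k=n_k\sigma_kq_k=n_k\,\mathbb E\operatorname{Var}(y\mid x).
\end{aligned}
$$

In both models $n_k/V_k(0)=m_k/\sigma_k^2$, and $V_k(aR)<aV_k(R)$ for $a>1$. In the logistic model $m_k$ is at most the expected number of events.

Given a symmetric matrix $d=(d_{kl})$ of finite nonnegative bounds with zero diagonal, let $\Theta(d,s)$ consist of the coefficient families in (1) with

$$
\|\beta^{(k)}\|_0\le s,\qquad \|\beta^{(k)}-\beta^{(l)}\|_1\le d_{kl}\qquad\text{for all }k,l.
$$

Replacing $d$ by its shortest-path closure does not change this class, so we assume the triangle inequality. Put $B(k,r)=\{l:d_{kl}\le r\}$. The minimax risk at facility $k$ is

$$
\mathfrak M_k=\inf_{\hat\beta}\sup_{\Theta(d,s)}\mathbb E\|\hat\beta^{(k)}-\beta^{(k)}\|^2 .
$$

### 3.2 The risk equation

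For a multiplier $\gamma>0$ of the sample sizes and a vector $R\in[0,\infty)^{K+1}$, set

$$
I_k(r)=\sum_{l\in B(k,r)}\frac{\gamma n_l}{V_l(R_l)},\qquad
\epsilon_k(t)=\min_{r\ge0}\Big\{\frac rt+I_k(r)^{-1/2}\Big\},\qquad
F_{\gamma,k}(R)=1\wedge\sum_{t=1}^s\epsilon_k(t)^2 .
\tag{2}
$$

Here $I_k(r)$ is the information available within distance $r$, and $\epsilon_k(t)$ is the resulting bound on the $t$-th largest coordinate of the error. By Lemma S.1, the equation $R=F_\gamma(R)$ has exactly one solution, which we denote by $R(\gamma)$.

### 3.3 Iterated refinement

The estimator repeats a multi-stage analogue of Trans-GLMC at every facility. Let $L$ be the logarithmic factor of Assumption 4.2 below. Start from $b^{(k)}=\mathbf e_1$ and run $T=5L$ rounds, each on a fresh batch of observations.

For an observation $i$ of the current batch, with $l=k_i$, put

$$
e_i=\{y_i-\mu_l(x_i^\top b^{(l)})\}/q_l,\qquad Z_i=b^{(l)}+e_ix_i .
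$$

The vector $Z_i$ is unbiased for $\beta^{(l)}$, and its variance bound falls as $b^{(l)}$ improves. Facility $k$ is updated using groups of facilities $G_1,\dots,G_H$, weights $\omega_l$ and penalties $\lambda_1,\dots,\lambda_H$.

**Step 1.** (Fusion.) Let $z_h$ be the mean of the $Z_i$ with $k_i\in G_h$, weighted by $\omega_{k_i}$. An empty mean is zero.

**Step 2.** (Refinement.) Set $b=0$. For $h=H,H-1,\dots,1$, replace $b$ by

$$
b+\arg\min_\alpha\big\{\tfrac12\|z_h-b-\alpha\|^2+\lambda_h\|\alpha\|_1\big\}.
$$

**Step 3.** (Projection.) Keep the $s$ entries of $b$ of largest magnitude. The new $b^{(k)}$ is a nearest point to the result in the unit ball (linear model) or unit sphere (logistic model).

**Output.** $\hat\beta^{(k)}=b^{(k)}$ after round $T$.

The procedure takes polynomial time. In each round a facility transmits one vector and at most two scalars.

### 3.4 Groups, weights and penalties

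**Rule A (distances known).** Assign each observation to a uniformly random round, independently. Take $\gamma=L^{-5}$, and let $U$ be the result of applying $F_\gamma$ to the all-ones vector $T$ times. Evaluate (2) at $U$ and put $\omega_l=1/V_l(U_l)$.

For each $t=2^{h-1}\le s$, let $k^*$ minimize $d_{kl}/t+4\epsilon_l(t)$ over $l$, and let $r$ attain the minimum defining $\epsilon_{k^*}(t)$. In round $\nu$ use

$$
G_h=B(k^*,r),\qquad \lambda_h=L^{-1/4}\kappa_{\nu-1}^{1/2}\,\epsilon_k(t),\qquad\text{where }\kappa_\nu=L^3\vee(4e^{3L}2^{-\nu}).
$$

**Rule B (rankings known).** Each facility $k$ is given a list of all facilities, beginning with $k$. In each round, facility $l$ uses two fresh sets of $n_l'=\lfloor n_l/(2T)\rfloor$ observations. On the first it computes the mean $\hat v_l$ of the $e_i^2$, and the second is its batch.

Put $\omega_l=1/\hat v_l$ and $W(G)=\sum_{l\in G}n_l'\omega_l$. Let $G_1=\{k\}$. Let $G_{h+1}$ be the shortest initial segment of $k$'s list with $W(G_{h+1})\ge2W(G_h)$, as long as one exists. Use $\lambda_h=L^2W(G_h)^{-1/2}$.

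## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1 (Model).** The covariates are $N(0,\mathrm{Id}_p)$, and $2\le s\le p$. All facilities follow the linear model in (1), or all follow the logistic model. The $\sigma_k>0$ and $\tau_k$ are known.

**Assumption 4.2 (Logarithmic factor).** $L$ is an integer, larger than a universal constant, such that $p$, $K+1$, $N$ and all $\sigma_k$, $1/\sigma_k$, $1/q_k$ are at most $e^L$.

The second assumption only defines $L$. If the listed quantities are polynomial in $p$, one may take $L\asymp\log p$. We assume no separation between clusters.

### 4.2 The minimax rate

**Theorem 4.1 (Minimax rate for every distance matrix).** Suppose Assumptions 4.1 and 4.2 hold.

(i) For every element of $\Theta(d,s)$, with probability at least $1-e^{-4L}$, the estimator with Rule A satisfies

$$
\|\hat\beta^{(k)}-\beta^{(k)}\|^2\le L^3R_k(L^{-6})\qquad\text{for all }k.
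\tag{3}
$$

(ii) There is a prior on $\Theta(d,s)$ under which every estimator satisfies

$$
\mathbb E\|\hat\beta^{(k)}-\beta^{(k)}\|^2\ge L^{-40}R_k(L^{18})\qquad\text{for all }k.
$$

Consequently,

$$
L^{-40}R_k(L^{18})\ \le\ \mathfrak M_k\ \le\ 2L^3R_k(L^{-6}).
$$

We have not optimized the powers of $L$. Since one estimator and one prior serve all $k$, the bounds can be summed with arbitrary nonnegative weights. The theorem therefore also gives the minimax rate for simultaneous estimation.

For a single facility the equation reads $R=1\wedge sV_0(R)/n_0$. In the linear model its solution is $1$ for $n_0\le s$, and $1\wedge s\sigma_0^2/(n_0-s)$ otherwise. This abrupt change is why we allow logarithmic slack in the sample sizes. In the logistic model with $\tau_0=0$ and $\sigma_0\le1$, the solution is of order $1\wedge(s\sigma_0/n_0+s^2/n_0^2)$. For $s=p$ this is the rate of Hsu and Mazumdar (2024).

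### 4.3 Adaptation to the distance values

**Theorem 4.2 (Rankings suffice).** Suppose Assumptions 4.1 and 4.2 hold and $m_k\ge L^4$ for all $k$. Suppose that, for each $k$, the bound $d_{kl}$ is nondecreasing along $k$'s list. Then for every element of $\Theta(d,s)$, the estimator with Rule B satisfies (3) with probability at least $1-e^{-4L}$.

Rule B does not use the values $d_{kl}$, and in the linear model it does not use the $\sigma_k$. A known partition or hierarchy of clusters supplies the lists: each facility lists its smaller clusters before its larger ones. The theorem then applies with $d_{kl}$, for $k\ne l$, equal to the unknown $\ell_1$ diameter of the smallest cluster containing both. The set of all facilities counts as a cluster.

### 4.4 When clusters among the sources matter

**Corollary 4.3 (Weak signals or self-sufficient facilities).** Under Assumptions 4.1 and 4.2, suppose each facility has $\sigma_l\ge1$ or $m_l\ge2sL^6$. Then, up to powers of $L$, the risk $\mathfrak M_0$ equals

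$$
F_{1,0}(0)=1\wedge\sum_{t=1}^s\min_{r\ge0}\Big\{\frac rt+\Big(\sum_{l:\,d_{0l}\le r}\frac{m_l}{\sigma_l^2}\Big)^{-1/2}\Big\}^2 ,
\tag{4}
$$

which involves only distances to the target.

To compare with Yin et al. (2026), take the linear model with a common $\sigma$. Suppose $N_{\mathcal C}$ observations lie within distance $d_{\mathcal C}$ of the target and $N_{\mathcal A}$ within $d_{\mathcal A}$. Using only the radii $0,d_{\mathcal C},d_{\mathcal A}$ bounds (4) by a constant times

$$
\frac{s\sigma^2}{N_{\mathcal A}}+\Big(\frac{d_{\mathcal A}\sigma}{\sqrt{N_{\mathcal C}}}\wedge d_{\mathcal A}^2\Big)+\Big(\frac{d_{\mathcal C}\sigma}{\sqrt{n_0}}\wedge d_{\mathcal C}^2\Big).
$$

Up to logarithms, this is the square of their bound. That bound thus corresponds to one application of the map $F$, started as if every source were known exactly. The next result shows how far the fixed point can be from this first step.

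**Corollary 4.4 (The value of a cluster).** Consider the example of Section 2 under Assumption 4.1, with $\tau_k=0$. As $n\to\infty$, and up to powers of $\log n$,

$$
\mathfrak M_0=\frac1{nM}\quad\text{(linear)},\qquad \mathfrak M_0=\frac1{nM^{1/3}}\quad\text{(logistic)}.
$$

Hence no formula in the sample sizes and the distances to the target can give the minimax rate in general. In units of the noise, the contrasts in this example have size $n^{3/2}$. This is far below $\sqrt{n_0/\log p}$ but unbounded, so the example does not conflict with results that assume bounded contrasts.

## 5 Discussion

In the models studied here, a source is worth $n_l/V_l(R_l)$, where $R_l$ is its own attainable error. Clusters that do not contain the target still help it, because their members reduce one another's errors. Estimating all facilities together is therefore useful even when only one is of interest.

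The results have three main limits. They use standard Gaussian covariates. The logistic results use known intercepts and signal strengths. Finally, the distance bounds or the rankings must be supplied; we do not show that they can be learned from the same data. Relaxing these conditions would be needed before drawing conclusions about health-record data.

# Supplementary Materials

Throughout, $L$ is large enough to absorb universal constants.

## S.1 Lemmas

We use two published results.

**Padded partitions** (Mendel and Naor, 2007, Lemma 3.1). Consider a metric space with at most $e^L$ points, and let $\Delta>0$. There is a random partition into blocks of diameter at most $\Delta$ such that each ball of radius $\Delta/(32L)$ lies in one block with probability at least $1/2$. We identify points at distance zero.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). Let $X_j$ be independent, centered, symmetric $N\times N$ matrices with $\lambda_{\max}(X_j)\le b$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then

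$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big\}\le N\exp\{-x^2/(2v+2bx/3)\}.
$$

**Lemma S.1 (The risk equation).**

(a) $\epsilon_k(t)$ is nonincreasing in $t$, $t\epsilon_k(t)$ is nondecreasing, and $|\epsilon_k(t)-\epsilon_l(t)|\le d_{kl}/t$. Also $\epsilon_k(t)^2\ge e^{-3L}/\gamma$.

(b) $F_\gamma$ has a unique fixed point $R(\gamma)$, which is nonincreasing in $\gamma$.

(c) The vector $U$ of Rule A satisfies $F_\gamma(U)\le U\le R(L^{-6})$, where $\gamma=L^{-5}$.

*Proof.* (a) The monotonicity is immediate. The Lipschitz bound follows from $B(l,r)\subseteq B(k,r+d_{kl})$, and the last bound from $V_l\ge e^{-2L}$.

(b) We use the argument of Yates (1995). The map $F_\gamma$ is positive, continuous and monotone, and $F_\gamma(aR)<aF_\gamma(R)$ for $a>1$. Its iterates from the all-ones vector decrease to a fixed point and are nonincreasing in $\gamma$. If $R,R'$ are fixed points and $a=\max_kR_k'/R_k>1$, then $R'\le F_\gamma(aR)<aR$, a contradiction.

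(c) The first inequality holds because the iterates decrease. Let $R=R(\gamma/4)$. By (2), $F_\gamma(aR)\le(1\vee a/4)R$ for $a\ge1$. The all-ones vector is at most $e^{3L}R$ by (a). After $5L$ iterations, $U\le R\le R(L^{-6})$. ∎

**Lemma S.2 (One observation).** Let $b^{(l)}$ be fixed and satisfy the norm constraint in (1), with $\|b^{(l)}-\beta^{(l)}\|\le\delta$. For an observation $i$ of facility $l$,

$$
\mathbb EZ_i=\beta^{(l)},\qquad V_l(0)\le\mathbb Ee_i^2\le2V_l(\delta^2).
$$

The squared Hellinger distance between its laws under $b^{(l)}$ and $\beta^{(l)}$ is at most $C\delta^2/V_l(\delta^2)$.

*Proof.* Drop the index $l$. In the linear model $\mathbb Ee_i^2=\sigma^2+\|b-\beta\|^2$, and the squared Hellinger distance is at most $2\wedge\delta^2/(2\sigma^2)$.

In both models $\mathbb E[x\mu(x^\top b)]=qb$. In the logistic model this is Stein's identity for a unit vector $b$. Unbiasedness follows.

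For the remaining logistic bounds we use the Maurey–Pisier rotation argument. Join $b$ to $\beta$ by a unit-speed great-circle arc $b_\vartheta$ of length at most $\pi\delta/2$. The variables $x^\top b_\vartheta$ and $x^\top\dot b_\vartheta$ are independent standard normals. Hence

$$
\mathbb E|\mu(x^\top\beta)-\mu(x^\top b)|\le\int\mathbb E\big[\mu'(x^\top b_\vartheta)\,|x^\top\dot b_\vartheta|\big]\,d\vartheta\le2q\delta .
$$

The variance bounds now follow from $q^2\mathbb Ee_i^2=\sigma q+\mathbb E\{\mu(x^\top\beta)-\mu(x^\top b)\}^2$.

The same display bounds the total variation distance by $2q\delta$. By Stein's identity, the symmetrized Kullback–Leibler divergence equals $q\|b-\beta\|^2/\sigma$. The squared Hellinger distance is therefore at most $(4q\delta)\wedge(q\delta^2/\sigma)$. ∎

**Lemma S.3 (Concentration).** Fix the vectors $b^{(l)}$ as in Lemma S.2, the weights $\omega_l$, and a set of observations. Let $v_i=\mathbb Ee_i^2$. Put $\bar e_i=L\sqrt{v_i}$ in the linear model and $\bar e_i=1/q_{k_i}$ in the logistic model. With probability at least $1-e^{-8L}$,

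$$
\Big\|\sum_i\omega_{k_i}(Z_i-\beta^{(k_i)})\Big\|_\infty\le CL^{3/2}\Big(\sum_i\omega_{k_i}^2v_i\Big)^{1/2}+CL^2\max_i\omega_{k_i}\bar e_i .
$$

*Proof.* For each coordinate $a$, replace $x_{ia}e_i$ by zero unless $|x_{ia}|\le L$ and $|e_i|\le\bar e_i$. A term is altered with probability at most $4e^{-L^2/2}$. By Hölder's inequality its mean changes by at most $C\sqrt{v_i}\,e^{-L^2/8}$. Since $N\le e^L$, the total change in the mean is absorbed by the first term of the bound.

The truncated terms have second moment at most $L^2v_i$ and absolute value at most $L\bar e_i$. Apply Bernstein's inequality with failure probability $2e^{-10L}$, and take a union bound over coordinates. ∎

The next lemma is a coordinatewise form of the interval-intersection idea of Goldenshluger and Nemirovski (1997).

**Lemma S.4 (Refinement).** Let $\beta$ be $s$-sparse and satisfy the norm constraint. Suppose $\|z_h-\beta-g_h\|_\infty\le\lambda_h$ for all $h$ and some vectors $g_h$. The output of Steps 2–3 has squared distance from $\beta$ at most

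$$
32\sum_{t=1}^s\min_h\Big\{\frac1t\sum_{h'\le h}\|g_{h'}\|_1+2\lambda_h\Big\}^2 .
$$

*Proof.* Stage $h'$ projects each coordinate $b_a$ onto $[z_{h'a}-\lambda_{h'},z_{h'a}+\lambda_{h'}]$. This interval contains $\beta_a+g_{h'a}$.

Fix $h$, and let $\mathcal J_a$ be the interval with center $\beta_a$ and half-length $\sum_{h'\le h}|g_{h'a}|$. After stage $h$, the distance from $b_a$ to $\mathcal J_a$ is at most $2\lambda_h$. Each later stage moves $b_a$ toward a point of $\mathcal J_a$ without passing it, so this distance cannot increase. The $t$-th largest entry of $|b-\beta|$ is therefore at most the expression in braces.

Let $b'$ keep the $s$ largest entries of $b$, and let $S$ be the union of the supports of $b'$ and $\beta$. Then $|S|\le2s$ and $\|b'-\beta\|\le2\|(b-\beta)_S\|$. The final projection at most doubles the distance. ∎

The last lemma is the core of the lower bound. In the linear model let $\chi\equiv0$. In the logistic model fix a smooth function $\chi$ that equals $\sqrt{1-v}$ on $[0,1/4]$ and is constant on $[1,\infty)$. The gradient and Hessian of $u\mapsto\chi(\|u\|^2)$ have norm at most $C$ in every dimension.

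**Lemma S.5 (Mutual masking).** Let $f_1,\dots,f_J$, with $J\le e^{2L}$, be nonnegative functions on the facilities. Attach each $f_j$ to a coordinate $\iota(j)\ge2$, so that functions attached to the same coordinate have disjoint supports. Put $P_k=\sum_jf_j(k)^2$, and suppose that for all $j,k$,

$$
0<P_k\le L^{-10},\qquad f_j(k)^2\le L^{-10}P_k,\qquad\sum_l\frac{n_lf_j(l)^2}{V_l(P_l)}\le L^{-10}.
\tag{S.1}
$$

Draw $\xi\sim N(0,\mathrm{Id}_J)$, and generate the data from the conditional laws in (1) with

$$
u^{(k)}=\sum_j\xi_jf_j(k)\,\mathbf e_{\iota(j)},\qquad\beta^{(k)}=u^{(k)}+\chi(\|u^{(k)}\|^2)\,\mathbf e_1 .
\tag{S.2}
$$

Then every bounded estimator satisfies $\mathbb E(\hat\xi_j-\xi_j)^2\ge1/2$, for each $j$.

The usual hypercube argument needs (S.1) with $V_l(0)$ in place of $V_l(P_l)$. The lemma lets the prior's own variance count as noise.

*Proof.* Let $\eta_i(\xi)=x_i^\top\beta^{(k_i)}$, and let $w_i(\xi)$ be the Fisher information in $y_i$ about $\eta_i$. Given the design, the information matrix for $\xi$ is

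$$
\mathcal I(\xi)=\sum_iw_i(\xi)\nabla\eta_i\nabla\eta_i^\top .
$$

*Step 1: An envelope for the information.* In this step we drop the index $k_i$. In the linear model put $\bar w_i=w_i=\sigma^{-2}$. In the logistic model put

$$
b=L^2\sqrt P\le L^{-3},\qquad\bar w_i=\sup_{|v|\le b}\sigma^{-2}\psi''\big((x_{i1}+v-\tau)/\sigma\big).
$$

Define $\rho_i=1/\bar w_i+P$, which depends only on $x_{i1}$. We claim that

$$
\mathbb E\rho_i^{-1}\le CL^5/V(P).
\tag{S.3}
$$

In the linear model $\rho_i=V(P)$. In the logistic model with $\sigma\ge b$, the bound $|(\log\psi'')'|\le1$ gives $\mathbb E\bar w_i\le eq/\sigma\le2e/V(P)$.

Now suppose $\sigma<b$. We have $q=\mathbb E\varphi(\tau+\sigma\zeta)$, where $\varphi$ is the normal density and $\zeta$ is standard logistic. Since $q\ge e^{-L}$ and $\sigma\le L^{-3}$, this forces $|\tau|\le L$. Thus $\varphi(z)\asymp\varphi(\tau)$ for $|z-\tau|\le1/L$, and $q\ge c\varphi(\tau)$.

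The event $|x_{i1}-\tau|\le6Lb$ therefore has probability at most $CLbq$, and on it $\rho_i^{-1}\le1/P$. Off this event, $\rho_i^{-1}\le\bar w_i\le\sigma^{-2}e^{-5L}\le q$. Hence $\mathbb E\rho_i^{-1}\le CL^3q/\sqrt P$. Since $V(P)\le2L^2\sqrt P/q$, (S.3) follows.

*Step 2: A good event for the design.* The sum $\sum_if_j(k_i)^2/\rho_i$ has independent terms in $[0,L^{-10}]$. By (S.1) and (S.3), its mean is at most $CL^{-5}$. Chernoff's bound and a union bound give, with probability at least $1-e^{-L}$,

$$
\sum_if_j(k_i)^2/\rho_i\le L^{-4}\qquad\text{for all }j.
\tag{S.4}
$$

Condition on first coordinates satisfying (S.4), and define

$$
G_{ij}=x_{i,\iota(j)}f_j(k_i)/\sqrt{\rho_i},\qquad S=\operatorname{diag}\big(1/(\bar w_i\rho_i)\big).
$$

By the disjoint-support condition, the entries of $G$ are independent centered Gaussians. Let $g_j$ be its columns and $\Gamma_j=\mathbb Eg_jg_j^\top$. Then $\operatorname{tr}\Gamma_j\le L^{-4}$ and $S+\sum_j\Gamma_j=\mathrm{Id}$.

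The matrices $X_j=\Gamma_j-g_jg_j^\top$ satisfy

$$
\lambda_{\max}(X_j)\le L^{-4},\qquad\mathbb EX_j^2=(\operatorname{tr}\Gamma_j)\Gamma_j+\Gamma_j^2\preceq2L^{-4}\Gamma_j .
$$

By the matrix Bernstein inequality, except with probability $Ne^{-cL^4}$,

$$
S+GG^\top\succeq\tfrac12\mathrm{Id}.
\tag{S.5}
$$

With probability at least $2/3$, the design satisfies (S.4), (S.5) and $\max_{i,a}|x_{ia}|\le L$. Fix such a design for the rest of the proof.

*Step 3: The envelope holds for almost all $\xi$.* This needs proof only in the logistic model. The variable $x_i^\top u^{(k_i)}$ is Gaussian with variance at most $L^2P_{k_i}$. When $\|\xi\|_\infty\le L$, we also have $|x_{i1}|\,|1-\chi(\|u^{(k_i)}\|^2)|\le L^3P_{k_i}$.

Hence, outside an event of probability $e^{-L^2/9}$, we have $|\eta_i-x_{i1}|\le L^2P_{k_i}^{1/2}$ for all $i$. In that case $w_i\le\bar w_i$ for all $i$. For every $\xi$ we have $\|\nabla\eta_i\|\le CLP_{k_i}^{1/2}\le1$, so that $\|\mathcal I(\xi)\|\le e^{3L}$.

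*Step 4: A direction the data cannot see.* Let $A(\xi)$ have rows $\nabla\eta_i^\top/\sqrt{\rho_i}$. Put $D_i=\operatorname{diag}_j(f_j(k_i))$ and $\alpha_i=x_{i1}/\sqrt{\rho_i}$. Then

$$
\eta_i/\sqrt{\rho_i}=(G\xi)_i+\alpha_i\chi(\|D_i\xi\|^2),\qquad\sum_i\alpha_i^2D_i^2\preceq L^{-2}\mathrm{Id},
\tag{S.6}
$$

where the second statement follows from (S.4). Thus $\|(A-G)v\|^2\le C\sum_i\alpha_i^2\|D_iv\|^2$, and $\|A-G\|\le C/L$.

By (S.5), the smallest singular value of $[S^{1/2},A]$ is at least $2^{-1/2}-C/L$. Also $\|g_j\|\le1/L$ by (S.4). For every $\xi$, therefore,

$$
S+AA^\top\succeq\tfrac14\mathrm{Id},\qquad\|A\mathbf e_j\|\le C/L .
$$

Fix $j$ and define

$$
\Omega=(\mathrm{Id}+A^\top S^{-1}A)^{-1}=\mathrm{Id}-A^\top(S+AA^\top)^{-1}A,\qquad h(\xi)=\Omega\mathbf e_j .
$$

Since $A^\top S^{-1}A=\sum_i\bar w_i\nabla\eta_i\nabla\eta_i^\top$, we obtain

$$
h_j\ge1-C/L^2,\qquad\|h\|^2+\sum_i\bar w_i(\nabla\eta_i^\top h)^2=\Omega_{jj}\le1 .
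\tag{S.7}
$$

*Step 5: The direction varies slowly.* Let $Q=S^{-1}A\Omega=(S+AA^\top)^{-1}A$. Then $QQ^\top\preceq(S+AA^\top)^{-1}$, so $\|Q\|\le2$. Put $z=Q\mathbf e_j$ and $H_i=\nabla^2\eta_i/\sqrt{\rho_i}$. Differentiating $\Omega$ gives the Jacobian

$$
\nabla h=-\Omega\sum_iz_iH_i-Q^\top Y,
$$

where $Y$ has rows $(H_ih)^\top$.

By (S.6), $H_i=\alpha_iD_iE_iD_i$ for a symmetric matrix $E_i$ of norm at most $C$. Since $\|D_i\|\le1$,

$$
\|Y\|_F^2\le C\sum_i\alpha_i^2\|D_ih\|^2\le C/L^2 .
$$

Next, $X=\sum_iz_iH_i$ satisfies $-D\preceq X\preceq D$ with $D=C\sum_i|z_i\alpha_i|D_i^2$. Because $\operatorname{tr}\{(D-X)(D+X)\}\ge0$, we have $\|X\|_F\le\|D\|_F$. By Cauchy–Schwarz and (S.6),

$$
\|D\|_F^2\le C\sum_{j'}\Big(\sum_iz_i^2f_{j'}(k_i)^2\Big)\Big(\sum_i\alpha_i^2f_{j'}(k_i)^2\Big)\le\frac C{L^2}\sum_iz_i^2P_{k_i}\le\frac C{L^2}.
$$

Hence $\|\nabla h\|_F\le C/L$ for every $\xi$.

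*Step 6: The van Trees inequality.* We use the version with a parameter-dependent direction (Gill and Levit, 1995). Let $p(y\mid\xi)$ be the likelihood given the design, and set

$$
\mathcal S=\xi^\top h-\operatorname{div}h-h^\top\nabla_\xi\log p(y\mid\xi).
$$

The field $h$ is smooth and bounded, with bounded Jacobian. Integration by parts in $\xi$ gives $\mathbb E[(\xi_j-\hat\xi_j)\mathcal S]=\mathbb Eh_j$.

The score has conditional mean zero, and Gaussian integration by parts gives $\mathbb E(\xi^\top h-\operatorname{div}h)^2=\mathbb E\|h\|^2+\mathbb E\operatorname{tr}\{(\nabla h)^2\}$. Using (S.7) and Steps 3 and 5,

$$
\mathbb E\mathcal S^2\le\mathbb E\|h\|^2+\mathbb E\|\nabla h\|_F^2+\mathbb E[h^\top\mathcal Ih]\le1+C/L^2+e^{3L-L^2/9}.
$$

By Cauchy–Schwarz, the mean squared error given the design is at least $(\mathbb Eh_j)^2/\mathbb E\mathcal S^2\ge3/4$. Good designs have probability at least $2/3$, which completes the proof. ∎

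## S.2 Proofs

### S.2.1 Proof of Theorem 4.1(i)

We show by induction that $\|b^{(k)}-\beta^{(k)}\|^2\le\kappa_\nu U_k$ for all $k$ after round $\nu$. This holds for $\nu=0$ because $U_k\ge e^{-3L}$. Since $\kappa_T=L^3$, Lemma S.1(c) then gives (3).

The claim is trivial when $U_k=1$. Assume $U_k<1$, so that $\sum_t\epsilon_k(t)^2\le U_k$.

*Step 1: No observation dominates a group.* Fix $t=2^{h-1}$, and write $\epsilon=\epsilon_{k^*}(t)$. The choices of $k^*$ and $r$ give

$$
d_{kk^*}/t+4\epsilon\le4\epsilon_k(t),\qquad r\le t\epsilon,\qquad I_{k^*}(r)\ge\epsilon^{-2}.
$$

In particular $\epsilon\le\epsilon_k(t)\le1$, and every $l\in G_h$ has $d_{kl}\le4t\epsilon_k(t)$.

For $l\in G_h$, minimality of $k^*$ gives $4\epsilon_l(t)\ge4\epsilon-r/t\ge3\epsilon$. Hence $U_l\ge\epsilon^2/2$, and $\omega_l\le2/\epsilon^2$ in both models.

*Step 2: Each batch has enough weight.* Let $W$ be the total weight of the batch observations in $G_h$. It is a sum of independent terms in $[0,2/\epsilon^2]$, with mean $L^5I_{k^*}(r)/T\ge L^4/(5\epsilon^2)$. By Chernoff's bound, $W\ge L^4/(10\epsilon^2)$ except with probability $e^{-L^4/80}$.

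*Step 3: The penalties dominate the noise.* Condition on the assignment to rounds and on the earlier rounds, and write $\kappa=\kappa_{\nu-1}$. The induction hypothesis and Lemma S.2 give $v_i\le2\kappa/\omega_{k_i}$. With Step 1, this gives $\omega_{k_i}\bar e_i\le2L\sqrt\kappa/\epsilon$ in both models.

Let $g_h$ be the weighted mean of the vectors $\beta^{(k_i)}-\beta^{(k)}$. Then $\|g_h\|_1\le4t\epsilon_k(t)$, and Lemma S.3 gives

$$
\|z_h-\beta^{(k)}-g_h\|_\infty\le CL^{3/2}\sqrt{\frac\kappa W}+\frac{CL^3\sqrt\kappa}{\epsilon W}\le C\sqrt{\frac\kappa L}\,\epsilon\le\lambda_h .
$$

*Step 4: Contraction.* For each $t\le s$, apply Lemma S.4 with the largest $2^{h-1}\le t$. There are at most $2L$ groups, and $t\epsilon_k(t)$ is nondecreasing. The new squared error is therefore at most

$$
32\big(8L+4L^{-1/4}\sqrt\kappa\big)^2\sum_{t=1}^s\epsilon_k(t)^2\le(L^3\vee\kappa/2)\,U_k=\kappa_\nu U_k .
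$$

A union bound over rounds, facilities and groups gives failure probability at most $e^{-4L}$. The loss never exceeds $4$, and $R_k(L^{-6})\ge e^{-3L}$, so the bound in expectation follows. ∎

### S.2.2 Proof of Theorem 4.1(ii)

Take $\gamma=L^{18}$, and evaluate (2) at $R=R(\gamma)$. Put $\bar\epsilon_k(t)=\epsilon_k(t)\wedge t^{-1/2}$, which lies in $[e^{-2L},1]$. If the cap is active for some $t$, then $\sum_{t'\le t}\bar\epsilon_k(t')^2\ge1$. In all cases, therefore,

$$
R_k\le\sum_{t=1}^s\bar\epsilon_k(t)^2\le\Big(\sum_{t\le s,\ t\text{ dyadic}}t\,\bar\epsilon_k(t)^2\Big)\wedge\big(s\,\bar\epsilon_k(1)^2\big).
\tag{S.8}
$$

*Step 1: Clusters at every scale.* Let $t\in[1,s]$ and $\delta\in[e^{-2L}/2,1]$ be powers of two. Draw $2L$ independent padded partitions with $\Delta=t\delta/2$. Since $e^L2^{-2L}<1$, we can fix an outcome in which each facility's ball of radius $\Delta/(32L)$ lies in one block of at least one partition.

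Call each of these partitions a *layer* of type $(t,\delta)$. There are at most $16L^3\le L^4$ layers in total. In such a layer, retain the blocks $\mathcal C$ that contain some $k$ with $\delta\le\bar\epsilon_k(t)<2\delta$. For a retained block put

$$
f_{\mathcal C}(l)=\delta\wedge\{d(l,\mathcal C^c)/t\},
$$

where the distance to the empty set is infinite. This function vanishes outside $\mathcal C$.

These functions have three properties.

(a) Within a layer, $\sum_{\mathcal C}|f_{\mathcal C}(k)-f_{\mathcal C}(l)|\le2d_{kl}/t$. Each function is $(1/t)$-Lipschitz, and at most two terms are nonzero.

(b) A retained block satisfies $t\delta^2\le1$ and $\sum_{l\in\mathcal C}n_l/V_l(R_l)\le4/(\gamma\delta^2)$. Indeed, $\mathcal C\subseteq B(k,t\delta/2)$, and $\delta\le\epsilon_k(t)\le\delta/2+I_k(t\delta/2)^{-1/2}$.

(c) For each $k$ and each dyadic $t\le s$, some layer with this $t$ has a retained block with $f_{\mathcal C}(k)\ge c\,\bar\epsilon_k(t)/L$. This is the padding property.

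Both priors below use the map from $u^{(k)}$ to $\beta^{(k)}$ in (S.2). The function $u\mapsto\chi(\|u\|^2)$ is $1$-Lipschitz on the ball of radius $1/2$. The coefficients therefore lie in $\Theta(d,s)$ whenever

$$
\operatorname{supp}u^{(k)}\subseteq\{2,\dots,s\},\qquad\|u^{(k)}\|\le\tfrac12,\qquad\|u^{(k)}-u^{(l)}\|_1\le\tfrac12d_{kl}.
\tag{S.9}
$$

*Step 2: The case $s\ge L^{15}$.* Give each layer of type $(t,\delta)$ its own set of $L^{10}+\lfloor t/(2L^4)\rfloor$ coordinates. This number lies between $t/(2L^4)$ and $2L^{10}t$. The total is at most $L^{14}+s/2\le s-1$, so the coordinates can be taken from $\{2,\dots,s\}$.

Let $j$ range over pairs consisting of one of these coordinates and a retained block $\mathcal C$ of its layer. Set $f_j=L^{-16}f_{\mathcal C}$. By (b), (c) and (S.8),

$$
L^{-39}R_k\le P_k\le2L^{-18}.
$$

Each function is repeated at least $L^{10}$ times, so $f_j(k)^2\le L^{-10}P_k$. Also $V_l(R_l)\le L^{39}V_l(P_l)$, so (b) gives

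$$
\sum_l\frac{n_lf_j(l)^2}{V_l(P_l)}\le L^{39}L^{-32}\cdot\frac4\gamma\le L^{-10}.
$$

Thus Lemma S.5 applies.

By (a), $\sum_j|f_j(k)-f_j(l)|\le4L^{-2}d_{kl}$. Hence (S.9) holds on $\mathcal E=\{\|\xi\|_\infty\le L\}$, and $\mathbb P(\mathcal E^c)\le2e^{2L-L^2/2}$. Our prior is (S.2) conditioned on $\mathcal E$.

Fix $k$ and an estimator. For each $j$ with $f_j(k)>0$, let $\hat\xi_j$ be $\hat\beta^{(k)}_{\iota(j)}/f_j(k)$ clipped to $[-L,L]$. These $j$ have distinct coordinates. The event $\mathcal E^c$ contributes at most $CL^2\mathbb P(\mathcal E^c)^{1/2}\le1/4$ to $\mathbb E(\hat\xi_j-\xi_j)^2$. The Bayes risk is therefore at least

$$
\sum_jf_j(k)^2\,\mathbb E\big[(\hat\xi_j-\xi_j)^2\mathbf 1_{\mathcal E}\big]\ge P_k/4\ge L^{-40}R_k .
$$

*Step 3: The case $s<L^{15}$.* Choose a layer with $t=1$ uniformly at random, and draw independent fair bits $\xi_{\mathcal C}\in\{0,1\}$. Put $u^{(k)}=\frac14\sum_{\mathcal C}\xi_{\mathcal C}f_{\mathcal C}(k)\mathbf e_2$. Then (S.9) holds.

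Flipping $\xi_{\mathcal C}$ changes only the coefficients in $\mathcal C$, each by at most $\delta$ in norm. For $l\in\mathcal C$, Lemma S.1(a) gives $\bar\epsilon_l(1)\le3\delta$, so $R_l\le9s\delta^2$ by (S.8). By Lemma S.2 and (b), the squared Hellinger distance between the two laws of the data is at most

$$
C\delta^2\sum_{l\in\mathcal C}\frac{n_l}{V_l(\delta^2)}\le\frac{Cs}\gamma\le CL^{-3}.
$$

Given the layer and the other bits, Le Cam's two-point bound shows that the Bayes risk at $k\in\mathcal C$ is at least $cf_{\mathcal C}(k)^2$. Averaging over layers and using (c) and (S.8) gives at least $cL^{-6}\bar\epsilon_k(1)^2\ge L^{-40}R_k$. ∎

### S.2.3 Proof of Theorem 4.2

Take $\gamma=L^{-6}$, and evaluate (2) at $R=R(\gamma)$. We repeat the induction of Section S.2.1 with $R$ in place of $U$. Again we may assume $R_k<1$. Condition on the earlier rounds, write $\kappa=\kappa_{\nu-1}$, and let $v_l=\mathbb Ee_i^2$ for an observation of facility $l$.

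*Step 1: The variance estimates.* We have $n_l'\ge n_l/(20L)$. In the linear model, $n_l'\hat v_l/v_l$ is chi-squared with at least $L^3/20$ degrees of freedom. In the logistic model, $n_l'q_l^2\hat v_l$ is a sum of independent terms in $[0,1]$, with mean at least $n_l'\sigma_lq_l\ge L^3/20$.

In both cases $v_l/2\le\hat v_l\le2v_l$, except with probability $2e^{-cL^3}$. Condition on such values. All $W(G_h)$ then lie in $[ce^{-2L},Ce^{3L}]$, so $H\le CL$.

*Step 2: The penalties dominate the noise.* Write $W=W(G_h)$. Then $\sum_i\omega_{k_i}^2v_i\le2W$, and $\omega_l\le W/n_l'$ for $l\in G_h$. It follows that $\omega_{k_i}\bar e_i\le C\sqrt{W/L}$ in both models. By Lemma S.3,

$$
\|z_h-\beta^{(k)}-g_h\|_\infty\le CL^{3/2}W^{-1/2}\le\lambda_h,
$$

where $g_h$ is the weighted mean contrast, as before.

*Step 3: Contraction.* Fix $r$. The ball $B(k,r)$ is an initial segment of $k$'s list. Let $G_h$ be the largest group it contains. Since $\hat v_l\le4\kappa V_l(R_l)$,

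$$
W(G_h)\ge\tfrac12W(B(k,r))\ge cL^5I_k(r)/\kappa .
$$

Thus $\lambda_h\le C\sqrt{\kappa/L}\,I_k(r)^{-1/2}$, while $\sum_{h'\le h}\|g_{h'}\|_1\le CLr$. By Lemma S.4, the new squared error is at most $C(L^2+\kappa/L)R_k\le\kappa_\nu R_k$. A union bound completes the proof. ∎

### S.2.4 Proofs of the corollaries

*Proof of Corollary 4.3.* Let $\gamma\ge L^{-6}$ and $R=R(\gamma)$. We claim that $R_l\le\sigma_l^2$ for all $l$. This is clear if $\sigma_l\ge1$. Otherwise suppose $R_l=a\sigma_l^2$ with $a>1$. Taking $r=0$ in (2) gives

$$
a\sigma_l^2\le\frac{sV_l(R_l)}{\gamma n_l}<\frac{2as\sigma_l^2}{\gamma m_l}\le a\sigma_l^2,
$$

a contradiction.

Hence $V_l(R_l)\le2V_l(0)$, and $F_\gamma(0)\le R\le2F_\gamma(0)$. Finally, $F_\gamma(0)$ is within a factor $\gamma\vee\gamma^{-1}$ of $F_1(0)$. Apply Theorem 4.1. ∎

*Proof of Corollary 4.4.* Take $L\asymp\log n$ and $\gamma\in\{L^{-6},L^{18}\}$. In this proof, $\lesssim$ and $\approx$ hide powers of $\log n$. We have $q_k\asymp1$. By uniqueness of the fixed point, all sources have the same risk $R_1$. Put $v_k=V_k(R_k)$, so that $n^{-3}\lesssim v_k\lesssim1$.

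Define

$$
a_0^2=\frac{v_0}{\gamma n^5},\qquad a_1^2=\frac{v_1}{\gamma M},\qquad a^{-2}=a_0^{-2}+\frac{\gamma n^7}{v_1}.
$$

Then $\epsilon_k(t)=a_k\wedge(1/t+a)$ for $k=0,1$. For large $n$ we have $a\le a_k$, $1/s\le a_k=o(1)$ and $sa^2=o(1)$. Summing over $t$ gives $R_k\approx a_k+sa^2$.

Since $v_0\gtrsim R_0\gtrsim sa^2$, we get $a_0^{-2}\lesssim a^{-2}/n$. Hence $sa^2\approx v_1/n$, and

$$
R_1\approx\sqrt{v_1/M}+v_1/n,\qquad R_0\approx\sqrt{v_0/n^5}+v_1/n .
$$

In the linear model $v_k=n^{-3}+R_k$. As $M\le n^3$, the first relation gives $v_1\approx1/M$. The second then gives $R_0\approx1/(nM)$.

In the logistic model $v_k^2\approx n^{-3}+R_k$. The first relation gives $v_1\approx M^{-1/3}$. Since $\sqrt{v_0/n^5}\lesssim n^{-5/2}$, the second gives $R_0\approx1/(nM^{1/3})$. Apply Theorem 4.1. ∎
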